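# Exact Learning-Augmented Algorithms for Densest k-Subgraph and Other NP-Hard Graph Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy predictions of an optimal solution have mostly been used to improve approximation ratios. We show that they can remove the need to approximate. In the Edge Prediction Model, once the error rate is below an absolute constant, weighted Max-Cut, Maximum Independent Set, Vertex Cover, and every other sum of vertex and edge terms can be optimized exactly in polynomial time on every graph. Densest k-Subgraph (DkS) and Minimum Bisection can be solved exactly in time $n^{O(\log^2 n)}$; the previous guarantee for DkS was an $O(\log n)$-approximation. The same conclusions hold for every prediction advantage $\epsilon>0$ once the minimum degree exceeds $O(\epsilon^{-2}\log(1/\epsilon))$, and for persistent vertex predictions with error rate at most $(11\Delta)^{-4}$, where $\Delta$ is the maximum degree.

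With larger constants and no cardinality constraint, the predicted solution need not be optimal: from a noisy copy of *any* solution, we compute in polynomial time a solution at least as good. Conditional lower bounds show that the minimum-degree requirement is tight up to a logarithmic factor, and that the vertex error rate must decrease polynomially with $\Delta$.

## 1 Introduction

In the Densest k-Subgraph (DkS) problem, we are given an $n$-vertex graph $G=(V,E)$ and seek a $k$-set $S$ with as many induced edges $|E[S]|$ as possible. Its objective is *local*: it is a sum of terms, each depending on the restriction of $S$ to a clique of $G$, such as a vertex or an edge. Weighted Max-Cut and Max-2SAT have local objectives. So do Maximum Independent Set and Vertex Cover, once violated constraints are penalized. All these problems are NP-hard, and DkS is also very hard to approximate. The ratio $O(n^{1/4+\eta})$ is achievable for fixed $\eta>0$ (Bhaskara et al., 2010), while the Exponential Time Hypothesis (ETH) excludes $n^{1/(\log\log n)^c}$ for some constant $c$ (Manurangsi, 2017).

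A learning-augmented algorithm additionally receives noisy information about a fixed *target* solution. In the persistent Vertex Prediction Model, it sees one membership bit per vertex. In the Edge Prediction Model of Aamand et al. (2025), each edge supplies one such bit for each endpoint. The bits are independent, and each is wrong with probability $q=1/2-\epsilon$.

Anonymous (2026) studies DkS in both models. That paper obtains an $O(1+\sqrt{\Delta\log n}/\epsilon)$-approximation from vertex predictions and an $O(\epsilon^{-2}\log n)$-approximation from edge predictions. It also gives conditional inapproximability results for vertex predictions of every fixed accuracy. We ask when predictions overcome NP-hardness altogether. Majority voting recovers the target if every degree is at least about $\epsilon^{-2}\log n$. At constant degrees, however, a constant fraction of the votes are wrong, and their locations are unknown.

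**Contributions.** Our first result is that exact optimization remains possible despite these errors. Logarithms are to base two.

**Theorem 1 (Exact optimization).** *Suppose that the target is an optimal solution and that one of the following holds:*

- *(a) we have edge predictions and $q\le 2^{-14}$;*
- *(b) we have edge predictions and the minimum degree $d\ge1$ satisfies $\epsilon^2d\ge 6\log(2d)$;*
- *(c) we have persistent vertex predictions and $q\le(11\Delta)^{-4}$.*

*Then, with probability at least $1-1/n$ over the predictions, deterministic algorithms*

- *(i) maximize any local objective, with arbitrary rational weights, in polynomial time;*
- *(ii) solve DkS and Minimum Bisection exactly in time $n^{O(\log^2n)}$.*

The algorithms do not need to know $\epsilon$, and the optimum need not be unique or stable. Part (a) places no restriction on the graph. The second result removes the assumption that the target is optimal.

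**Theorem 2 (Matching an arbitrary target).** *There is an absolute constant $c_0$ with the following property. Replace the constants $14$, $6$, and $4$ in (a)–(c) by $c_0$, and suppose one of these conditions holds. For every local objective $f$ and every fixed target $T\subseteq V$, a deterministic polynomial-time algorithm returns $S$ with $f(S)\ge f(T)$, with probability at least $1-1/n$.*

Thus sufficiently low random noise costs nothing in solution quality, even when the predictor imitates a heuristic. The third result shows that conditions of this kind are needed.

**Theorem 3 (Hardness for weaker predictions).** *The following statements concern exact algorithms with success probability at least $2/3$ for every optimal target.*

- *(i) Under randomized ETH, there is $c>0$ such that, for all fixed $\epsilon$ and $d\ge1$ with $\epsilon^2d\le c$, weighted Max-Cut on graphs of minimum degree at least $d$ has no $2^{o(n)}$-time algorithm using edge predictions.*
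- *(ii) For fixed $\gamma\in(0,1)$, DkS has no quasi-polynomial-time algorithm using vertex predictions with $q=\Delta^{-1+\gamma}$, unless NP has randomized quasi-polynomial-time algorithms.*

Exact Max-Cut with edge predictions therefore changes from exponential to polynomial complexity between two constant accuracies. We do not determine the transition point, and our $c_0$ is very large. We also leave open whether the time in Theorem 1(ii) can be made polynomial.

**Challenges and techniques.** *Optimal targets.* The errors form connected clusters of logarithmic size, which suggests local search. But a local move may only partly repair an error, and successive partial repairs can carry the solution far from the target. We instead choose the move with the largest gain per unit increase in distance from the prediction. We show that every component on which the solution then differs from the target is at least half noise. Such components stay small.

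*The cardinality constraint.* An optimal $k$-set need not maximize any Lagrangian relaxation. We show that it is locally optimal for one, outside an exceptional region with a polylogarithmic description. After guessing that region, we match the Lagrangian value and use supermodularity to restore the exact cardinality.

*Arbitrary targets.* Now the search may find real improvements over the target, so it cannot be kept close. When the changes become dense somewhere, we commit to them and stop searching nearby. Most of these changes cannot be noise, and their gain pays for the errors we give up repairing. The analysis tracks this exchange through an evolving comparison solution.

## 2 Related Work

**Approximation with noisy predictions.** Cohen-Addad et al. (2024) and Ghoshal et al. (2025) use vertex predictions for Max-Cut and other constraint satisfaction problems, and Braverman et al. (2024) use them for independent sets. Aamand et al. (2025) treat high-degree vertices by majority vote and low-degree vertices by an approximation algorithm. Anonymous (2026) applies that framework to DkS, and also proves approximation guarantees against nonoptimal targets in the vertex model. These works allow small $\epsilon$ and arbitrary degrees, where Theorem 3 shows that exact solutions cannot be expected in general.

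**Exact algorithms with predictions.** Bampis et al. (2025) solve NP-hard permutation problems from noisy pairwise comparisons, building on Braverman & Mossel (2008). Bampis et al. (2026) study exact scheduling. Belova et al. (2026) use noisy predictions to lower the base of exponential running times. Attias et al. (2025) obtain subexponential time for SAT with bounded clause width when a sufficiently large random part of a solution is revealed without error. To our knowledge, no earlier result gives exact polynomial-time algorithms for general local objectives at a constant error rate in either model studied here.

**Sources of the techniques.** Counting connected sets that are largely noise is standard in the analysis of sparse quantum codes (Kovalev & Pryadko, 2013; Gottesman, 2014; Fawzi et al., 2018). Our vertex weights come from a cluster-expansion bound in the style of Kotecký & Preiss (1986). The pivot rule follows the parametric method of Gass & Saaty (1955). The partial-sum argument in Section 5 is the one-dimensional form of the proximity argument of Eisenbrand & Weismantel (2018). Theorem 3 adapts Lemmas 7 and 8 of Anonymous (2026); guessing advice under ETH also appears in Ghoshal et al. (2025).

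## 3 Problem Setup and Prediction Errors

Write $\oplus$ for symmetric difference. A vertex set is *connected* if it induces a connected subgraph, and its *components* are those of that subgraph. Two sets *touch* if they intersect or an edge joins them.

A local objective $f$ is given by the tables of its terms. The gain $f(S\oplus D)-f(S)$ depends only on the restriction of $S$ to $D$ and its neighbors. A clique cannot meet two non-touching sets, so for pairwise non-touching $D_1,\dots,D_j$,

$$f\Big(S\oplus\bigcup_iD_i\Big)-f(S)=\sum_i\big(f(S\oplus D_i)-f(S)\big).\tag{1}$$

The target $T$ is fixed before the predictions are drawn. Let $P$ be the predicted set, obtained by majority vote in the edge model, and let $W:=P\oplus T$ be the set of errors.

Isolated vertices receive no edge predictions. Without a cardinality constraint, we set them optimally in both $P$ and $T$. For DkS and Minimum Bisection they are interchangeable, so we try each possible number of them in $T$. We may thus assume that they are predicted correctly.

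Let $d$ equal $1$, the minimum degree, or $\Delta$ in cases (a), (b), and (c), respectively. Define positive integer weights and a size parameter by

$$w_v:=1+\big\lceil\log d+\deg(v)\log(1+1/d)\big\rceil,\qquad w(A):=\sum_{v\in A}w_v,\qquad t:=\lceil2\log n\rceil.$$

These weights control the number of connected sets.

**Lemma 4 (Counting connected sets).** *We have $\sum_{Q\text{ connected}}2^{|Q|-w(Q)}\le n$.*

The proof is in Appendix A. It follows that there are at most $n2^L$ pairs $A\subseteq Q$ with $Q$ connected and $w(Q)\le L$. For $L=O(t)$, we can list them in polynomial time by growing $Q$ one vertex at a time.

Next, errors occupy only a small fraction of any large connected set.

**Lemma 5 (Sparsity of the errors).** *Let $\kappa=4$ under the hypotheses of Theorem 1, and $\kappa=2^{15}$ under those of Theorem 2 with $c_0=2^{18}$. With probability at least $1-1/n$,*

$$\kappa\,w(Q\cap W)\le w(Q)+t\qquad\text{for every connected }Q.\tag{2}$$

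*Proof.* We first check that $\mathbb P[v\in W]\le2^{-\kappa w_v}$, starting with $\kappa=4$. By the Chernoff bound, a majority vote ties or errs with probability at most $(4q(1-q))^{\deg(v)/2}\le e^{-2\epsilon^2\deg(v)}$.

In case (a), $w_v=\deg(v)+1$. The error probability is $q\le2^{-8}$ at degree one, and at most $2^{-6\deg(v)}\le2^{-4w_v}$ at larger degrees. In case (b), $w_v\le4\log(2d)\deg(v)/d$, so $2\epsilon^2\deg(v)\log e\ge4w_v$. In case (c), $2^{w_v}\le4e\Delta<11\Delta$. The same estimates with $c_0=2^{18}$ give $\kappa=2^{15}$.

By independence,

$$\mathbb P[A\subseteq W]\le2^{-\kappa w(A)}\qquad\text{for every }A\subseteq V.\tag{3}$$

If (2) fails, then $A\subseteq W$ for some $A\subseteq Q$ with $Q$ connected and $\kappa w(A)>w(Q)+t$. By Lemma 4, this has probability at most $\sum_Q2^{|Q|-w(Q)-t}\le1/n$. □

Sections 4–6 are deterministic consequences of (2). Their guarantees therefore hold for any error distribution satisfying (3), including dependent and uncalibrated errors.

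## 4 Exact Algorithm for Local Objectives

This section proves Theorem 1(i). We assume (2) with $\kappa=4$.

### 4.1 Ratio Search

Define $\operatorname{dist}(S):=w(S\oplus P)$. A *move* is a connected set of weight at most $3t$.

> **Algorithm 1** Ratio search
>
> **Input:** $G$, a local objective $f$, and the predicted set $P$
>
> **Output:** A set $S\subseteq V$
>
> 1. Set $S\leftarrow P$.
> 2. While flipping some move $M$ strictly increases both $f$ and $\operatorname{dist}$, choose such a move maximizing
> $$\frac{f(S\oplus M)-f(S)}{\operatorname{dist}(S\oplus M)-\operatorname{dist}(S)},$$
> and set $S\leftarrow S\oplus M$.
> 3. Return $S$.

Every iteration increases the integer $\operatorname{dist}(S)$, so there are at most $w(V)=O(n^2)$ iterations.

### 4.2 Exactness Guarantee

For use in Section 5, we assume only that $T$ is *locally optimal*:

$$f(T\oplus D)\le f(T)\qquad\text{for every connected }D\text{ with }w(D)\le7t.\tag{4}$$

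Call $S$ *close* if each component $D$ of $S\oplus T$ satisfies $w(D\setminus W)\le w(D\cap W)$. Both $P$ and $T$ are close. By (2), each such component has weight at most $t$. Write $F_\lambda:=f-\lambda\operatorname{dist}$, which is also a local objective.

We first show that any two close sets differ by non-touching moves.

**Lemma 6 (Differences of close sets).** *If $S$ and $S'$ are close, every component of $S\oplus S'$ is a move.*

*Proof.* Such a component lies in a component $K$ of $(S\oplus T)\cup(S'\oplus T)$. The set $K$ is a union of components of $S\oplus T$ and components of $S'\oplus T$. Each of these two families contributes weight at most $w(K\cap W)$ outside $W$. Hence $w(K)\le3w(K\cap W)\le\frac34(w(K)+t)$, which gives $w(K)\le3t$. □

Next, a move that leaves the close sets is dominated.

**Lemma 7 (Returning to a close set).** *Let $S$ be close, $M$ a move, and $\lambda>0$. If $S\oplus M$ is not close, some close set has strictly larger $F_\lambda$ than $S\oplus M$.*

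*Proof.* The component $K$ of $(S\oplus T)\cup M$ containing $M$ satisfies

$$w(K)\le3t+2w(K\cap W)\le3t+\tfrac12(w(K)+t),$$

so $w(K)\le7t$. Thus every component of $S\oplus M\oplus T$ has weight at most $7t$.

Reset $S\oplus M$ to agree with $T$ on each such component $D$ with $w(D\setminus W)>w(D\cap W)$. The result is close. By (1) and (4), each reset changes $f$ by $f(T)-f(T\oplus D)\ge0$. It decreases $\operatorname{dist}$ by $w(D\setminus W)-w(D\cap W)>0$. □

**Proposition 8 (Guarantee of ratio search).** *Under (2) and (4), Algorithm 1 returns a close set $S$ with $f(S)\ge f(T)$.*

*Proof.* We maintain that $S$ is close and maximizes $F_\lambda$ over close sets for some $\lambda>0$. Initially this holds for all large $\lambda$.

Under this invariant, Lemma 7 shows that no move increases $F_\lambda$. Writing $\delta_f$ and $\delta_{\rm dist}$ for the changes caused by a move, we have $\delta_f\le\lambda\delta_{\rm dist}$. In particular, every move that increases $f$ also increases $\operatorname{dist}$.

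Suppose the algorithm selects $M$, with ratio $\lambda'\in(0,\lambda]$. Every move satisfies $\delta_f\le\lambda'\delta_{\rm dist}$. When $\delta_{\rm dist}>0$, this follows from the choice of $M$. Otherwise it follows from $\lambda\delta_{\rm dist}\le\lambda'\delta_{\rm dist}$. By Lemma 6 and (1), $S$ maximizes $F_{\lambda'}$ over close sets. Since $F_{\lambda'}(S\oplus M)=F_{\lambda'}(S)$, Lemma 7 forces $S\oplus M$ to be close. The invariant is preserved.

At termination, no move increases $f$. Lemma 6 with $S'=T$ and (1) give $f(T)\le f(S)$. □

*Proof of Theorem 1(i).* An optimal target satisfies (4). Apply Lemma 5 and Proposition 8. □

## 5 Exact Algorithm for Densest k-Subgraph

This section proves Theorem 1(ii). We maximize

$$f(S)=\alpha|E[S]|+\sum_{v\in S}b_v\qquad\text{subject to }|S|=k,$$

where $\alpha>0$ and $f$ takes integer values in $[-n^2,n^2]$. DkS has $\alpha=1$ and $b_v=0$. Minimum Bisection has $\alpha=2$ and $b_v=-\deg(v)$. Let $T$ be an optimal $k$-set. Every *guess* below is implemented by enumeration, and the algorithm returns the best $k$-set found.

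### 5.1 Choosing a Lagrange Multiplier

We use the following pigeonhole observation twice.

**Lemma 9 (Balancing).** *Consider $2R$ nonzero integers of absolute value at most $R$, each positive exactly when the sum of its predecessors is at most zero. Some nonempty consecutive block sums to zero.*

*Proof.* All $2R+1$ partial sums lie in $\{-R+1,\dots,R\}$. □

It makes the target locally optimal away from a few connected sets.

**Lemma 10 (Local duality).** *There are a multiplier $\mu$ and at most $14t$ connected sets of weight at most $7t$ with the following property. Let $X$ consist of their vertices and neighbors, and let $h(S):=f(S)-\mu|S|$. Then*

$$h(T\oplus D)\le h(T)\qquad\text{for every connected }D\subseteq V\setminus X\text{ with }w(D)\le7t.\tag{5}$$

*Moreover, $\mu$ is a ratio of integers of absolute value at most $2n^2$.*

*Proof.* For a connected set $D$ of weight at most $7t$, define its gain $g(D):=f(T\oplus D)-f(T)$ and charge $c(D):=|T\oplus D|-k$. Then $|c(D)|\le7t$, and (5) asks that $g(D)\le\mu c(D)$. For zero charge, this follows from optimality of $T$. For nonzero charge, call $g(D)/c(D)$ the slope.

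Choose up to $14t$ such sets in sequence, each touching none of its predecessors. If the total charge so far is at most zero, choose a positive-charge set of largest slope. Otherwise choose a negative-charge set of smallest slope. Every set avoiding $X$ remains eligible throughout.

If the process stops because no positive-charge set is eligible, take $\mu=-2n^2$. If it stops because no negative-charge set is eligible, take $\mu=2n^2$. In both cases, (5) follows from $|g(D)|\le2n^2$.

Otherwise, Lemma 9 gives a nonempty subfamily of total charge zero. By (1) and optimality, its total gain is at most zero. It therefore contains a positive-charge set $D^+$ and a negative-charge set $D^-$ such that the slope of $D^+$ is at most that of $D^-$. Let $\mu$ be the slope of $D^+$. By the greedy choices, positive-charge sets avoiding $X$ have slope at most $\mu$, and negative-charge sets avoiding $X$ have slope at least $\mu$. This proves (5). □

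For each chosen set $D$, let $A$ be the set of errors in or adjacent to $D$. Applying (2) to $D\cup A$ gives $w(A)\le3t$. Thus $X$ and $W\cap X$ are determined by $O(t^2)$ vertices.

We guess these vertices and $\mu$, correct $P$ on $X$, and fix those coordinates. We then run Algorithm 1 for $h$ on $G-X$, keeping the same weights. Lemma 4 and (2) remain valid for this induced subgraph. By Proposition 8, the output $S_1$ has $h(S_1)\ge h(T)$, and every component of $S_1\oplus T$ avoids $X$ and has weight at most $t$.

### 5.2 Restoring the Cardinality

Any $k$-set with $h$-value at least $h(T)$ is optimal, so it remains to correct the size of $S_1$.

**Lemma 11 (Exact completion).** *From $S_1$, we can find an optimal $k$-set in time $n^{O(t^2)}$.*

*Proof.* Assume $|S_1|\le k$. The other case follows by complementing all sets, which preserves the form of $h$ up to an additive constant.

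*Separating additions from removals.* Put $A=T\setminus S_1$ and $B=S_1\setminus T$, and let $e(A,B)$ count the edges between them. Then

$$0\le h(S_1)-h(T)=\big[h(T\setminus A)-h(T)\big]+\big[h(T\cup B)-h(T)\big]-\alpha\,e(A,B).$$

By (1) and (5), each bracket is a sum of nonpositive terms, one per component. So all these terms vanish and $e(A,B)=0$. Each component of $S_1\oplus T$ is therefore an *addition*, contained in $A$, or a *removal*, contained in $B$. Flipping any subfamily of them in $S_1$ preserves $h$.

*Guessing the removals.* Take an inclusion-minimal subfamily whose flipping changes the size to $k$. List its signed sizes by the rule of Lemma 9 for as long as possible. Minimality excludes a zero-sum block, so fewer than $2t$ members are listed.

All removals in the subfamily are listed. Indeed, if the process stops for lack of an addition, the running sum is at most zero, and an unlisted removal would make the total $k-|S_1|$ negative.

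Guess and apply these removals, obtaining $S_2$. Let $D_1,\dots,D_m$ be the additions in the subfamily. Then $h(S_2)=h(T)$, and $T':=S_2\cup D_1\cup\dots\cup D_m$ is an optimal $k$-set. For every $S\supseteq S_2$,

$$
\begin{aligned}
h(S\cup D_i)-h(S)&\ge h(S_2\cup D_i)-h\big(S_2\cup(D_i\cap S)\big)\\
&=h(T)-h\big(T\setminus(D_i\setminus S)\big)\ \ge\ 0.
\end{aligned}\tag{6}
$$

The first inequality is supermodularity of $|E[\cdot]|$. The equality holds because $S_2\cup D_i$ agrees with $T$ on $D_i$ and its neighbors. The last inequality follows from (1) and (5).

*Finding the additions.* If $m\le t^2$, guess all the $D_i$ from the polynomially many connected sets of weight at most $t$.

Otherwise, at least $t$ of them have the same size $r\le t$. Guess $t$ of these and hold them in reserve. Any $r$ integers have a nonempty subfamily whose sum is divisible by $r$. Hence fewer than $r$ unreserved sets $D_i$ can be added to $S_2$ to obtain a set $S$ with $|S|\equiv k\pmod r$. Guess them as well.

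While $|S|<k-rt$, search exhaustively for a nonempty set $J$, disjoint from $S$ and the reserve, such that

$$|J|\le rt,\qquad r\text{ divides }|J|,\qquad h(S\cup J)\ge h(S),$$

and add it to $S$. This preserves $|S|\le k$ and the congruence. If we reach $|S|\ge k-rt$, adding $(k-|S|)/r$ reserved sets gives an optimum by (6).

Suppose instead that no $J$ exists. Then fewer than $r$ unreserved sets $D_i$ have a vertex outside $S$. Otherwise, among $r$ nonempty sets $D_i\setminus S$, some nonempty subfamily would have total size divisible by $r$, and its union would qualify by (6). Consequently $|T'\setminus S|\le2t^2$. Since $|S|\le|T'|$, we have $|S\oplus T'|\le4t^2$, and exhaustive search at this distance finds an optimum. □

*Proof of Theorem 1(ii).* There are $n^{O(t^2)}$ guesses in total, each processed in time $n^{O(t^2)}$. On the event (2), the correct guesses yield an optimum by Lemmas 10 and 11. Finally, $t=O(\log n)$. □

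## 6 Matching an Arbitrary Fixed Target

This section proves Theorem 2. Assume (2) with $\kappa=2^{15}$, and put

$$s:=t/2^{14},\qquad a:=42s.$$

Every component of $W$ has weight at most $s$. We fix all vertices of weight greater than $s$ to their predicted values and work in the graph induced by the rest.

We describe a solution by its set $Y$ of flips relative to $P$. Write

$$\phi(Y):=f(P\oplus Y)-f(P),\qquad\phi_\lambda(Y):=\phi(Y)-\lambda w(Y).$$

Both functions are additive over non-touching sets. Our goal is to reach $\phi(W)$.

### 6.1 Search with Commitments

A *window* is a connected set of weight at most $t$. Define

$$\|A\|:=\max_{Q\text{ a window}}w(A\cap Q).$$

This quantity is monotone and subadditive, and (2) gives $\|W\|\le s$.

The algorithm maintains a *pool* of connected sets. A set is *admissible* if all its components belong to the pool. Two admissible sets are *neighbors* if they are equal or their symmetric difference lies in a window. An admissible set is *stable* if no neighbor has larger $\phi_\lambda$ at the current $\lambda$.

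> **Algorithm 2** Search with commitments
>
> **Input:** $G$, a local objective $f$, and the predicted set $P$
>
> **Output:** A subset of $V$
>
> Let the pool contain all connected sets of weight at most $s$. Set $C=Y=\varnothing$, and choose $\lambda>0$ large enough that $Y$ is stable. While $\lambda>0$, apply the first applicable rule.
>
> 1. **Commit.** Suppose $Y'$ is a neighbor of a neighbor of $Y$, $\phi_\lambda(Y')\ge\phi_\lambda(Y)$, and $w(Y'\cap Q)>a$ for a window $Q$. Let $Y_0$ be the union of the common components of $Y$ and $Y'$ that are disjoint from $Q$. Add $Y'\setminus Y_0$ to $C$. Delete from the pool every set touching $(Y\cup Y')\setminus Y_0$. Set $Y\leftarrow Y_0$.
> 2. **Pivot.** If a neighbor of $Y$ has equal $\phi_\lambda$ and larger weight, replace $Y$ by it.
> 3. **Lower.** Decrease $\lambda$ to the smallest nonnegative value at which $Y$ is stable.
>
> Return $P\oplus(C\cup Y)$.

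### 6.2 Comparison with the Target

We first bound how far a sparse set can extend a few windows. The proof is in Appendix A.

**Lemma 12 (Bounded extension).** *Suppose $\|A\|\le t/16$. Then every component of $A$ is a window. Given windows $Q_1,\dots,Q_j$, let $K$ be the union of those components of $A\cup Q_1\cup\dots\cup Q_j$ that contain some $Q_i$. Then $w(B\cap K)\le7j\|B\|$ for every set $B$.*

Stability now gives a comparison on each component.

**Lemma 13 (Exchange).** *Let $Y$ be stable and $Z$ admissible, with $\|Y\cup Z\|\le t/16$. For every union $K$ of components of $Y\cup Z$, we have $\phi_\lambda(Y\cap K)\ge\phi_\lambda(Z\cap K)$.*

*Proof.* A single component $K$ is a window, so $(Y\setminus K)\cup(Z\cap K)$ is a neighbor of $Y$. Apply stability and sum over components. □

Next, we verify that the algorithm stays in the range of these lemmas.

**Lemma 14 (Invariants and running time).** *Throughout Algorithm 2, $Y$ is stable, $\|Y\|\le a$, and no pool set touches $C$. The algorithm runs in polynomial time.*

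*Proof.* Lowering $\lambda$ preserves these properties.

Consider a pivot to $Y'$. Since no commit applied, $\|Y'\|\le a$. For the same reason, a strictly better neighbor $Y''$ of $Y'$ would have $\|Y''\|\le a$. As $2a\le t/16$, Lemma 13 would give $\phi_\lambda(Y'')\le\phi_\lambda(Y)=\phi_\lambda(Y')$, a contradiction.

After a commit, the components of $Y_0$ remain in the pool, because they are components of both $Y$ and $Y'$. If $Y_0$ had a better neighbor $Y_1$, then $Y_1\cup(Y\setminus Y_0)$ would have been a better neighbor of $Y$. The other two properties follow from $Y_0\subseteq Y$ and the deletion rule.

Each commit enlarges $C$, so there are at most $n$ commits. Between commits there are at most $w(V)$ pivots. If a lowering step ends at $\lambda>0$, a heavier neighbor ties with $Y$, so a commit or pivot follows. Each step takes polynomial time by Lemma 4. □

The main step is to maintain a replacement for the errors that can no longer be repaired.

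**Lemma 15 (Comparison solution).** *After every step, there is an admissible set $Z$ such that*

$$\|Z\setminus W\|\le14a,\tag{7}$$

$$\phi_\lambda(C)+\phi_\lambda(Z)\ge\phi_\lambda(W),\tag{8}$$

$$\Psi(Z):=w(W\setminus Z)+\tfrac1{42}\,w(Z\setminus W)\le w(C).\tag{9}$$

*Proof.* Initially take $Z=W$. A pivot affects none of the conditions. By (9), $w(C)+w(Z)\ge w(W)$, so lowering $\lambda$ preserves (8).

Consider a commit. Before it,

$$\|Y\cup Z\|\le a+14a+s=631s\le t/16.\tag{10}$$

Let $Q_1,Q_2$ be windows containing the two changes leading from $Y$ to $Y'$, and let $Q_3=Q$. Define $K$ as in Lemma 12 with $A=Y\cup Z$. Then $Y$ and $Y'$ agree outside $K$, and $(Y\cup Z)\setminus K$ does not touch $K$. In particular, $(Y\cup Y')\setminus Y_0\subseteq K$.

*Making room for the commitment.* Replace $Z$ by $(Z\setminus K)\cup(Y_0\cap K)$, which is admissible for the new pool. For the old $Z$, the commit condition and Lemma 13 give

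$$\phi_\lambda(Y'\setminus Y_0)+\phi_\lambda(Y_0\cap K)=\phi_\lambda(Y'\cap K)\ge\phi_\lambda(Y\cap K)\ge\phi_\lambda(Z\cap K).$$

Thus (8) is preserved. By Lemma 12, $\Psi$ increases by at most

$$w(W\cap K)+\tfrac1{42}\,w(Y\cap K)\le21s+\tfrac{21}{42}\,a=a.$$

The weight of $C$ increases by more than $a$, so (9) is preserved too.

*Restoring sparsity.* While some window $Q'$ has $w((Z\setminus W)\cap Q')>14a$, let $K'$ be the component of $Y_0\cup Z\cup Q'$ containing $Q'$. Replace $Z$ by the admissible set $(Z\setminus K')\cup(Y_0\cap K')$.

Throughout this process, $Y_0\cup Z$ stays inside the union in (10), so Lemmas 12 and 13 apply. Since $Y_0$ is stable, each replacement preserves (8). It decreases $w(Z\setminus W)$ by more than $14a-7a=7a$ and increases $w(W\setminus Z)$ by at most $7s=7a/42$. Hence $\Psi$ does not increase and the process terminates, at which point (7) holds. □

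*Proof of Theorem 2.* At termination, $\lambda=0$. Take $Z$ from Lemma 15. The bound (10) holds, so Lemma 13 gives $\phi(Y)\ge\phi(Z)$. Therefore

$$\phi(C\cup Y)=\phi(C)+\phi(Y)\ge\phi(C)+\phi(Z)\ge\phi(W).$$

This says that the output has value at least $f(T)$. Lemmas 5 and 14 give the probability and the running time. □

## 7 Hardness for Weaker Predictions

Both lower bounds replace the predictions by bits generated without knowledge of the target.

*Proof of Theorem 3(i).* Under randomized ETH, there are constants $B,\beta>0$ such that integer-weighted Max-Cut with $n$ vertices and at most $Bn$ edges has no $O(2^{\beta n})$-time algorithm. This follows from sparsification (Impagliazzo et al., 2001) and the linear-size reduction through not-all-equal 3SAT (Papadimitriou, 1994).

Multiply all weights by $n^2$ and add at most $dn$ unit-weight edges to make every degree at least $d$. An optimal cut of the new graph is optimal in the old one.

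Relative to uniform bits, the likelihood ratio of genuine edge predictions has second moment

$$(1+4\epsilon^2)^{2|E|}\le e^{8c(B+1)n}.$$

By Cauchy–Schwarz, the assumed algorithm succeeds on uniform bits with probability at least $\frac49e^{-8c(B+1)n}$. Repeating it and keeping the best cut takes time $e^{8c(B+1)n+o(n)}$, which is impossible for small $c$. □

*Proof of Theorem 3(ii).* Let $(H,k)$ be a Clique instance with $m\ge k$ vertices and at least one edge. Replace each vertex by $r=m^{\lceil3/\gamma\rceil}$ nonadjacent copies and each edge by a complete bipartite graph. The new graph has a $k$-clique exactly when $H$ does. Since $r\le\Delta\le mr$, we have $q\ge m^2/r$.

Suppose $H$ has a $k$-clique. Choose one uniformly random copy of each of its vertices. Every such choice is an optimal target. Compare the resulting mixture of prediction distributions with independent $\mathrm{Bernoulli}(q)$ bits, and put $\nu:=(1-2q)^2/(q(1-q))\le1/q$. For two independent choices $T,T'$, the likelihood ratio has second moment

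$$\mathbb E(1+\nu)^{|T\cap T'|}=(1+\nu/r)^k\le e^{1/m}.$$

The total variation distance is therefore $o(1)$. Given independent $\mathrm{Bernoulli}(q)$ bits, the algorithm finds a $k$-clique with probability at least $2/3-o(1)$ whenever one exists. Checking its output decides Clique in randomized quasi-polynomial time. □

## A Deferred Proofs on Connected Sets

*Proof of Lemma 4.* Put $\theta_v:=2^{1-w_v}\le d^{-1}(1+1/d)^{-\deg(v)}$. Let $z_j(v)$ be the sum of $\prod_{u\in Q}\theta_u$ over connected sets $Q\ni v$ with $|Q|\le j$. We show by induction that $z_j(v)\le1/d$, starting from $z_0(v)=0$.

The components of $Q\setminus\{v\}$ contain distinct neighbors of $v$. Assigning each component to one such neighbor gives

$$z_j(v)\le\theta_v\prod_{u\in N(v)}\big(1+z_{j-1}(u)\big)\le1/d\le1.$$

Take $j=n$ and sum over $v$. □

*Proof of Lemma 12.* We first cover any connected set $K'$ by at most $1+4w(K')/t$ windows. Root a spanning tree of $K'$. While the remaining tree weighs more than $t$, choose a deepest vertex $v$ whose subtree weighs more than $t/2$.

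Its child subtrees each weigh at most $t/2$. Together they weigh more than $t/4$, since $w_v\le s\le t/4$. Some collection of them therefore has total weight in $(t/4,t/2]$ and forms a window with $v$. Record that window and remove these child subtrees, keeping $v$. The final remaining tree is one more window.

This covering shows that, for every set $B$,

$$w(B\cap K')\le\big(1+4w(K')/t\big)\|B\|.\tag{11}$$

Now let $K'$ be a component of $A\cup Q_1\cup\dots\cup Q_j$ containing $i$ of the given windows. Applying (11) to $A$ gives

$$w(K')\le it+t/16+w(K')/4.$$

Taking $j=i=0$ shows that each component of $A$ weighs at most $t/12$. For $i\ge1$, we obtain $w(K')\le3it/2$, so (11) yields $w(B\cap K')\le(1+6i)\|B\|\le7i\|B\|$. Summing over the components of $K$ completes the proof. □
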